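# Exact Identification of a Smooth Frontier When All Variables Carry Errors of Limited Range and Unknown Distribution

Claude

*Autonomous unpublished manuscript*

When data are observed with additive error of unknown and possibly asymmetric distribution, the frontier of their support is usually regarded as unidentifiable. One then settles for a bias that shrinks with the error variance. We show that the bias can be removed altogether at a fixed noise level.

Let the error-free density be smooth and positive on the region between a given interval and a smooth curve above it. Let the error be independent of the error-free data. Suppose that its horizontal range is less than the length of the interval, and its vertical range is less than a given lower bound for the curve. Then the curve is identified, and it can be estimated consistently over compact classes. The error may have dependent coordinates, and it need not be centered, symmetric, unimodal, or smooth. A normal component with unknown covariance may be added to it. The strict bound on the range cannot be relaxed.

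In higher dimensions the frontier is identified wherever its Hessian is nonsingular. Under similar conditions we identify a strictly concave frontier up to a constant, the width function of a smooth convex region, and the distances between changepoints. For bounded, ordinary smooth errors, the distance between two changepoints is estimated at the rate that is minimax when the error distribution is known.

KEY WORDS: Blind deconvolution; Boundary fragment; Changepoint; Errors in variables; Identifiability; Stationary phase; Stochastic frontier.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent copies of the $d$-vector $X=Y+Z$, where $Y$ and $Z$ are independent. The density $f$ of $Y$ drops abruptly to 0 along a frontier, which we want to recover. The distribution of the error $Z$ is unknown. In productivity analysis $Y$ lists the inputs and output of a firm. Every entry may be mismeasured, the errors are often skewed, and they are dependent if, for example, the entries share a price deflator.

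Hall and Simar (2002) posed this problem and showed that it can have infinitely many solutions. They therefore took the error standard deviation $\sigma$ to be small. Their estimators have asymptotic bias $O(\sigma^2)$ in one and two dimensions, and $O(\sigma^3)$ in one dimension under a condition close to symmetry. For a fixed error distribution these estimators are generally inconsistent.

We show that the frontier can often be recovered exactly. Throughout, the error has the form
$$Z=U+V,\tag{1}$$
where $U$ is bounded with an arbitrary distribution $\mu$, and $V$ is independent of $U$ and normal $N(0,\Sigma)$. Both $\mu$ and $\Sigma$ are unknown, and $\Sigma$ may be 0. The *range* of a bounded scalar variable is the distance between the endpoints of its support. For identification we restrict only ranges of projections of $U$, and these may be comparable to the size of the support of $Y$.

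Our main result, Theorem 2, concerns the boundary fragment model (Korostelev and Tsybakov 1993), in which inputs lie in a cube and output lies between 0 and the frontier. We assume a smooth density and errors of limited range. Then every smooth frontier in the plane is identified, and in higher dimensions so is every frontier point with nonsingular Hessian. Theorem 3 dispenses with the floor at zero output, and identifies a planar frontier with negative second derivative up to an additive constant. Theorems 1 and 4 treat changepoints and closed convex boundaries. Theorem 5 gives consistency, and Theorem 6 gives an optimal rate in the univariate case. We do not obtain convergence rates for $d\ge2$, and we claim nothing for a univariate density with only one jump.

The reason for these results is that different parts of a boundary are blurred by the same error. A corner of the support can therefore calibrate the blur at the frontier. The difficulty is that the density of $X$ may be infinitely differentiable, so that it has no singularities to compare. Moreover, the characteristic function of $U$ may have many zeros and may decay almost exponentially. Lemma 1 in the Appendix overcomes this for every bounded $U$.

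Much of the literature assumes a known error distribution. See Neumann (1997), Goldenshluger and Tsybakov (2004), and Delaigle and Gijbels (2006) for changepoints and endpoints, and Meister (2006) and Brunel, Klusowski, and Yang (2021) for supports. Kneip, Simar, and Van Keilegom (2015) allowed a scalar normal error with unknown variance. Florens, Simar, and Van Keilegom (2020) allowed a scalar symmetric error of unknown form; see also Delaigle and Hall (2016).

The closest multivariate results are those of Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2023). Under tail and dependence conditions on $Y$, they identify its whole distribution up to translation, with no limit on the size of the error. However, the error must split into two independent blocks of coordinates. We allow arbitrary dependence, at the price of bounding the range.

Our main tool adapts Hörmander's (1983, sec. 16.3) method of taking limits of translated Fourier transforms. The idea that a point-like feature reveals a blur is familiar in optics, as is the use of autocorrelation to remove an unknown phase (Labeyrie 1970).

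## 2. METHODOLOGY IN THE UNIVARIATE CASE

A *model* is a triple $(f,\mu,\Sigma)$. Two models, indexed by $j=1,2$, are *equivalent* if they give the same distribution of $X$. A quantity is *identified* under a set of conditions if it is the same for any two equivalent models that satisfy them. We write $\hat g(\xi)=\int e^{i\xi\cdot v}g(dv)$, and $\delta_v$ for the unit mass at $v$.

### 2.1 The Case of a Flat Density

Let $Y$ be uniform on $[0,\theta]$, and let $Z$ have a density $f_Z$ and range less than $\theta$. Then
$$f_X'(x)=\theta^{-1}\{f_Z(x)-f_Z(x-\theta)\}.$$
The right side consists of two copies of $f_Z$ that do not overlap. Neither copy locates its endpoint unless we know how $Z$ is centered. But the displacement between them equals $\theta$, whatever $f_Z$ may be.

If $f$ is not flat, then $f_X'$ has a third term, which overlaps both copies and distorts them differently. One might expect this to leave a residual bias. It does not.

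### 2.2 Identifying Distances Between Changepoints

Fix $T>0$. Conditions (C$_1$) are as follows.

(a) The derivative of $f$ is $\sum_{l=1}^J b_l\delta_{\theta_l}$ plus a locally integrable function, where $1\le J<\infty$ and each $b_l\ne0$.

(b) Successive changepoints satisfy $\theta_{l+1}-\theta_l\ge T$.

(c) The range of $U$ is less than $T$.

(d) $Y$ is bounded above.

Part (d) is needed only when a normal component is allowed.

**Theorem 1.** *Two equivalent models satisfying (C$_1$) have the same changepoints up to a common translation, and the same jump sizes up to a common factor. In particular, under (C$_1$), if $f$ has support $[0,\theta]$ and jumps at both ends, then $\theta$ is identified.*

The inequality in (c) must be strict. Indeed,
$$\text{Uniform}[0,T]+T\cdot\text{Bernoulli}(\tfrac12)\ \overset{d}{=}\ \text{Uniform}[0,2T].\tag{2}$$
The example of Hall and Simar (2002, sec. 1) also has errors of the form (1). In each of its representations the range of $U$ is at least the distance between the jumps of $f$, so (c) excludes it.

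### 2.3 Empirical Methods

Suppose that there are two changepoints, at distance $\Delta\in[1,2L]$, where $L$ is given. The differences $X_i-X_j$ have characteristic function $|\hat f|^2|\hat\mu|^2$ when $\Sigma=0$. At high frequencies $|\hat f|^2$ oscillates with period close to $2\pi/\Delta$. The factor $|\hat\mu|^2$ is nonnegative, so it acts only as a weight on this oscillation. We estimate $\Delta$ by matching the phase.

Let $W:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $[\frac12,3]$, and equal to 1 on $[1,2]$. Given a frequency $\Lambda$ and an integer $\alpha\ge1$, put
$$\Phi_{t,c}(\xi)=\xi t+\sum_{l=0}^{\alpha-1}c_l(\Lambda/\xi)^l,$$
$$S_n(t,c)=\frac1{n(n-1)}\sum_{i\ne j}\int W(\xi/\Lambda)\,\xi^2\cos\{\xi(X_i-X_j)\}\cos\Phi_{t,c}(\xi)\,d\xi.\tag{3}$$
Let $(\hat\Delta,\hat c)$ maximize $S_n$ over $[1,2L]\times[-1,4]^\alpha$. The nuisance vector $c$ absorbs the signs of the jumps and the departure of $f$ from flatness.

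## 3. EXTENSION TO MULTIVARIATE DATA

Write $d=p+1\ge2$ and $v=(x,y)$, with $x\in\mathbb R^p$ and $y\in\mathbb R$. "Smooth" means infinitely differentiable, up to the boundary where there is one. In this section $g$ is a smooth function on $\mathbb R^d$.

### 3.1 Boundary Fragments

Fix $T>0$. Conditions (C$_2$) are as follows.

(a) $f(x,y)=g(x,y)\,I\{x\in[0,1]^p,\ 0\le y\le\psi(x)\}$, where $\psi$ is smooth and $\psi\ge T$.

(b) $g$ is positive at the origin and on the graph of $\psi$.

(c) Each of the first $p$ coordinates of $U$ has range less than 1, and the last has range less than $T$.

**Theorem 2.** *Let two equivalent models satisfy (C$_2$). If $d=2$, then $\psi_1=\psi_2$. For general $d$, $\psi_1=\psi_2$ on the closure of $\{x:\det\nabla^2\psi_1(x)\ne0\}$.*

Neither monotonicity nor concavity is assumed. No centering of the error is needed, because the corner at the origin fixes the translation. Adjoining an independent uniform input to (2) shows that the statement for $d=2$ fails if the output error may have range exactly $T$.

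### 3.2 Concave Frontiers Without a Floor

Firms with output near 0 may be rare, or output may be on a logarithmic scale. The two ends of the frontier can then serve as corners. Conditions (C$_3$), for $d=2$, are as follows.

(a) $f(x,y)=g(x,y)\,I\{0\le x\le1,\ y\le\psi(x)\}$, where $\psi$ is smooth and $\psi''<0$.

(b) $g$ is positive on the graph of $\psi$.

(c) The first coordinate of $U$ has range less than $\frac12$.

**Theorem 3.** *If two equivalent models satisfy (C$_3$), then $\psi_1-\psi_2$ is constant. The constant is 0 if $\mu_1$ and $\mu_2$ are both symmetric about the origin.*

Thus $\psi'$, which on logarithmic scales is the output elasticity, is identified. The bounded part of the output error may have any range. The distribution of inefficiency may vary with the input in any smooth way.

### 3.3 Closed Boundaries

In spatial problems there may be no corner. Opposite sides of the region then calibrate one another. Let $w(\omega)$ denote the width of a convex body $K$ in the direction of the unit vector $\omega$. Conditions (C$_4$) are as follows.

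(a) $f=g\,I_K$, where $K$ is a convex body whose boundary is smooth and has positive Gauss curvature.

(b) $g$ is positive on $\partial K$.

(c) For each $\omega$, the range of $\omega\cdot U$ is less than $w(\omega)$.

**Theorem 4.** *If two equivalent models satisfy (C$_4$), then $w_1=w_2$. Moreover, $K_2$ is a translate of $K_1$ in each of the following cases:*

*(i) both bodies are centrally symmetric;*

*(ii) $\mu_1$ and $\mu_2$ are symmetric about the origin, in which case $K_1=K_2$;*

*(iii) $d\le3$ and each $g_j$ is constant on $\partial K_j$.*

Case (iii) includes uniform distributions. Its proof recovers $K$ from its width and the ratio of its curvatures at opposite points. For $d=2$ that step is due to Kobayashi (1989), who obtained the same two quantities from the zeros of the Fourier transform of $I_K$; see also Bianchi (2016).

## 4. THEORETICAL STATISTICAL PROPERTIES

We begin with the frontier. Fix $T>0$, $r<1$, and constants $L_0,L_1,\ldots$. Let $\mathcal M$ be the class of models that satisfy (C$_2$) and the following bounds:

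- derivatives of $\psi$ and $g$ of order $l$ are bounded by $L_l$, for each $l\ge0$;
- $g\ge1/L_0$ at the origin and on the graph of $\psi$;
- $|U|\le L_0$ and $\|\Sigma\|\le L_0$;
- the input coordinates of $U$ have range at most $r$, and its output coordinate has range at most $rT$.

For distributions $P,P'$ on $\mathbb R^d$, let $D(P,P')^2$ be the integral of $|\hat P-\hat P'|^2$ against the standard normal distribution. Let $P_n$ be the empirical distribution of the data. From a countable dense subset of $\mathcal M$, choose a model whose distribution $P$ of $X$ minimizes $D(P,P_n)$ to within $1/n$. Let $\hat\psi$ be its frontier.

**Theorem 5.** *If $d=2$, then $\sup_x|\hat\psi(x)-\psi(x)|\to0$ in probability, uniformly over $\mathcal M$. If $d\ge3$, this convergence holds at each model in $\mathcal M$ for which $\nabla^2\psi$ is nonsingular on a dense set.*

This estimator shows that consistency is possible. We do not propose it for computation.

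We return to the explicit estimator (3). Fix an integer $\alpha\ge1$ and constants $\beta>\frac12$, $r<1$, and $L\ge1$. Conditions (C$_5$) are as follows.

(a) $f$ is supported in $[-L,L]$ and has jumps of absolute size at least $1/L$ at $\theta_1$ and $\theta_2$, where $\Delta=\theta_2-\theta_1\ge1$.

(b) On each of the three open intervals into which these points divide $\mathbb R$, $f^{(\alpha-1)}$ is absolutely continuous, $f,\ldots,f^{(\alpha)}$ are bounded by $L$, and $f^{(\alpha)}$ has total variation at most $L$.

(c) $\Sigma=0$, and $U$ has range at most $r$.

(d) $|\hat\mu(\xi)|\le L|\xi|^{-\beta}$, and $\int_\lambda^{2\lambda}|\hat\mu|^2\ge L^{-1}\lambda^{1-2\beta}$ for all $\lambda\ge L$.

The jumps may be endpoints or interior changepoints. Part (d) allows $\hat\mu$ to have zeros, as it does for uniform errors.

**Theorem 6.** *Put $\Lambda=n^{1/(2\alpha+2\beta+1)}$ and $\epsilon_n=n^{-(\alpha+1)/(2\alpha+2\beta+1)}$. Then $\hat\Delta-\Delta=O_p(\epsilon_n)$ uniformly under (C$_5$). Conversely, let $L$ be sufficiently large, and fix any $\mu$ satisfying (c) and (d). Then, for some $c>0$,*
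$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_f\ P(|\tilde\Delta-\Delta|\ge c\epsilon_n)>0.$$
*Here the supremum is over all $f$ satisfying (a) and (b), and the estimator $\tilde\Delta$ may depend on $\mu$.*

So, given the exponents $\alpha$ and $\beta$, knowing the error distribution does not improve the minimax rate over this class. Goldenshluger, Tsybakov, and Zeevi (2006) found the same rate for a known blur in white noise.

## APPENDIX: PROOFS OF MAIN THEORETICAL RESULTS

We call Schwartz distributions *generalized functions*. Those with compact support have entire Fourier transforms. Hence a convolution of two of them vanishes only if one factor does, and a nonzero common factor can be canceled.

### A.1 Removing the Error

We first remove the normal component. Suppose that two equivalent models have $\Sigma_1\ne\Sigma_2$. After relabeling, $e^{\rm T}(\Sigma_2-\Sigma_1)e>0$ for some vector $e$. Under any of (C$_1$)–(C$_4$), the sign of $e$ can be chosen so that $e\cdot Y_1$ is bounded above.

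Comparing characteristic functions shows that $e\cdot(Y_1+U_1)$ is distributed as $e\cdot(Y_2+U_2)$ plus an independent, nondegenerate normal variable. The former is bounded above and the latter is not. Therefore $\Sigma_1=\Sigma_2$, and
$$f_1*\mu_1=f_2*\mu_2.\tag{A.1}$$

**Lemma 1.** *Assume (A.1), where $\mu_1,\mu_2$ are compactly supported probability measures. Let $\omega$ be a unit vector, let $\epsilon>0$, and let $S_j$ be the closed $\epsilon$-neighborhood of the support of $\mu_j$. There exist vectors $\xi_k$, with $|\xi_k|\to\infty$ and $\xi_k/|\xi_k|\to\omega$, and generalized functions $m_j$, supported in $S_j$ and not both 0, with the following property.*

*Suppose that, along a subsequence and for some scalars $c_k$,*
$$c_k\,e^{i\xi_k\cdot v}f_j(v)\to\nu_j\quad\text{as generalized functions on an open set }O,\qquad j=1,2.$$
*Then*
$$\nu_1*m_1=\nu_2*m_2\quad\text{on }\{v:\ v-(S_1\cup S_2)\subset O\}.\tag{A.2}$$
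*If both $\mu_j$ are symmetric about the origin, then $\hat m_1$ and $\hat m_2$ are real on $\mathbb R^d$.*

*Proof.* First,
$$\limsup_{\lambda\to\infty}\lambda^{-1}\log|\hat\mu_1(\lambda\omega)|=0.$$
Otherwise $\omega\cdot U_1$ would have an exponentially decaying characteristic function. It would then have a real-analytic density with compact support, which is impossible. So we may choose $\Lambda_k\to\infty$ with $|\hat\mu_1(\Lambda_k\omega)|=e^{-o(\Lambda_k)}$.

Let $\gamma$ be the uniform distribution on the ball of radius $\epsilon$ about 0, and put $N_k=\lceil\Lambda_k\rceil$. Take the distribution of the mean of $N_k$ independent draws from $\gamma$, and multiply it by $e^{-i\Lambda_k\omega\cdot v}$. The result is a complex measure $\eta_k$, supported in the same ball, with real Fourier transform
$$\hat\eta_k(\xi)=\big[\hat\gamma\{(\xi-\Lambda_k\omega)/N_k\}\big]^{N_k}.$$

The function $\max_j|\hat\mu_j\hat\eta_k|$ is continuous and vanishes at infinity. Let $M_k$ be its maximum, attained at $\xi_k$. Evaluating at $\Lambda_k\omega$ gives $M_k\ge e^{-o(\Lambda_k)}$. For each $\delta>0$ we have $q=\sup_{|\zeta|\ge\delta}|\hat\gamma(\zeta)|<1$, and $|\hat\eta_k(\xi)|\le q^{N_k}$ whenever $|\xi-\Lambda_k\omega|\ge\delta N_k$. It follows that $\xi_k=\Lambda_k\omega+o(\Lambda_k)$.

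Define
$$\phi_{jk}=M_k^{-1}e^{i\xi_k\cdot v}(\mu_j*\eta_k).$$
This measure is supported in $S_j$. By the choice of $\xi_k$,
$$|\hat\phi_{jk}|\le1\ \text{ on }\mathbb R^d,\qquad \max_j|\hat\phi_{jk}(0)|=1.$$
Bernstein's inequality shows that the functions $\hat\phi_{jk}$ are equicontinuous. Pass to a subsequence along which they converge locally uniformly. By dominated convergence, $\phi_{jk}$ converges to a generalized function $m_j$ supported in $S_j$, and $\max_j|\hat m_j(0)|=1$. If both $\hat\mu_j$ are real, then so are both $\hat m_j$.

Put $u_{jk}=c_ke^{i\xi_k\cdot v}f_j$. By (A.1),
$$u_{1k}*\phi_{1k}=c_kM_k^{-1}e^{i\xi_k\cdot v}(f_1*\mu_1*\eta_k)=u_{2k}*\phi_{2k}.$$
Let $\chi$ be a test function supported in the set in (A.2). Then $\langle u_{jk}*\phi_{jk},\chi\rangle=\langle u_{jk},\chi_{jk}\rangle$, where $\chi_{jk}(v)=\int\chi(v+z)\,\phi_{jk}(dz)$.

The functions $\chi_{jk}$ are supported in a fixed compact subset of $O$. Their Fourier transforms are $\hat\chi(\zeta)\hat\phi_{jk}(-\zeta)$. By dominated convergence they therefore converge uniformly, with all derivatives, to $v\mapsto\langle m_j,\chi(v+\cdot)\rangle$. The Banach–Steinhaus theorem (Hörmander 1983, thm. 2.1.8) now gives $\langle u_{jk},\chi_{jk}\rangle\to\langle\nu_j*m_j,\chi\rangle$. This proves (A.2). ∎

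We note a consequence for symmetric errors. Suppose that $a_1\delta_{v_1}*m_1=a_2\delta_{v_2}*m_2$ with $a_1a_2\ne0$, and that both $\hat m_j$ are real. Then $(a_1/a_2)e^{i\zeta\cdot(v_1-v_2)}$ is real for a dense set of $\zeta$, and so
$$v_1=v_2.\tag{A.3}$$

### A.2 Proof of Theorem 1

Let $\theta_{jl}$ and $b_{jl}$ be the changepoints and jumps of model $j$. Translate each $Y_j$ so that $\theta_{j1}=0$, and translate $U_j$ in the opposite direction. Apply Lemma 1 with $\omega=1$, taking $\epsilon$ so small that each $S_j$ has diameter less than $T$.

We have
$$-i\xi e^{i\xi v}f_j=e^{i\xi v}f_j'-(e^{i\xi v}f_j)'.$$
Pass to a subsequence along which $e^{i\xi_k\theta}$ has a limit $u(\theta)$ at each changepoint $\theta$ of either model. By the Riemann–Lebesgue lemma,
$$-i\xi_ke^{i\xi_kv}f_j\to\nu_j=\sum_l b_{jl}\,u(\theta_{jl})\,\delta_{\theta_{jl}}.$$
Thus $\nu_1*m_1=\nu_2*m_2$ on $\mathbb R$. Neither $\nu_j$ is 0, so neither $m_j$ is 0.

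The translates of $m_j$ that make up $\nu_j*m_j$ lie in disjoint intervals. Hence the supports of $m_1$ and $m_2$ have the same left endpoint, $t$. On $(-\infty,t+T)$ the identity reads $b_{11}m_1=b_{21}m_2$. This interval contains both supports, so that equation holds everywhere. Cancellation now gives $b_{21}\nu_1=b_{11}\nu_2$, which proves the theorem. ∎

### A.3 High-Frequency Limits at a Frontier

Let $\psi$ be smooth on $Q=[0,1]^p$. Call $s\in\mathbb R^p$ *regular* for $\psi$ if two conditions hold:

- no coordinate of $s$ is 0;
- on each closed face of $Q$ of positive dimension, including $Q$ itself, the restriction of $\psi(x)-s\cdot x$ has only nondegenerate critical points, and none lies on the relative boundary of that face.

Almost every $s$ is regular. To see this, apply Sard's theorem to the gradient of $\psi$ along each face, and note that this gradient maps the relative boundary of the face to a null set.

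**Lemma 2.** *Let $F=g\,I\{x\in Q,\ y\le\psi(x)\}$, with $g$ smooth. Let $\xi_k=\lambda_k(-s_k,1)$, where $\lambda_k\to\infty$ and $s_k\to s$. The following limits hold along a subsequence.*

*(a) If $s$ is regular, then on $\mathbb R^d$,*
$$\lambda_k^{1+p/2}e^{i\xi_k\cdot v}F\to\sum_{x:\,\nabla\psi(x)=s}a_x\delta_{(x,\psi(x))},\qquad |a_x|=\frac{(2\pi)^{p/2}\,|g(x,\psi(x))|}{|\det\nabla^2\psi(x)|^{1/2}}.$$

*(b) If $p=1$, $\mathcal J$ is an open interval, and $\psi'\ne s$ on $\mathcal J\cap[0,1]$, then on $\mathcal J\times\mathbb R$,*
$$\lambda_k^2e^{i\xi_k\cdot v}F\to\sum_{x\in\{0,1\}\cap\mathcal J}a_x\delta_{(x,\psi(x))},\qquad |a_x|=\frac{|g(x,\psi(x))|}{|\psi'(x)-s|}.$$

*Proof.* Let $\chi$ be a test function, and put $A=\chi g$, $\lambda=\lambda_k$, and $\varphi(x)=\psi(x)-s_k\cdot x$. Integration by parts in $y$ gives, for any $N$,
$$\int\chi\,e^{i\xi_k\cdot v}F=\sum_{l<N}\frac{(-1)^l}{(i\lambda)^{l+1}}\int_Q(\partial_y^lA)(x,\psi(x))\,e^{i\lambda\varphi(x)}dx+O(\lambda^{-N}).\tag{A.4}$$
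For (b), take $N=3$ and integrate by parts in $x$. The only terms of order $\lambda^{-2}$ are the endpoint terms for $l=0$. Choosing a subsequence along which their phases converge gives the result.

For (a), we claim that for smooth $a$,
$$\int_Qa\,e^{i\lambda\varphi}=(2\pi/\lambda)^{p/2}\sum_{x:\,\nabla\psi(x)=s}\frac{a(x)\,u_{xk}}{|\det\nabla^2\psi(x)|^{1/2}}+o(\lambda^{-p/2}),\tag{A.5}$$
where the $u_{xk}$ have modulus 1 and do not depend on $a$. The claim is uniform over families of $a$ with bounded derivatives of each order.

Use induction on $p$, the case $p=0$ being trivial, and split $a$ by a partition of unity. There are finitely many points with $\nabla\psi(x)=s$, and they are interior and nondegenerate. Near them, (A.5) is the stationary phase formula with parameter $s_k$ (Hörmander 1983, thm. 7.7.6).

If $a$ vanishes near these points, then $|\nabla\varphi|$ is bounded below on its support for large $k$. With $\mathbf n$ the outer normal,
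$$\int_Qa\,e^{i\lambda\varphi}=\frac1{i\lambda}\int_{\partial Q}a\,\frac{\mathbf n\cdot\nabla\varphi}{|\nabla\varphi|^2}\,e^{i\lambda\varphi}-\frac1{i\lambda}\int_Q\operatorname{div}\Big(\frac{a\nabla\varphi}{|\nabla\varphi|^2}\Big)e^{i\lambda\varphi}.$$
The induction hypothesis, applied to each facet, shows that the first term is $O(\lambda^{-(p+1)/2})$. Repeating the step on the second term gives the same bound for it. This proves (A.5). Substitute it in (A.4), with $N>1+p/2$, and choose a subsequence along which each $u_{xk}$ converges. ∎

### A.4 Proof of Theorem 2

Rescale $y$ so that $T=1$. Every coordinate of $Y_j$ has lower endpoint 0. By (A.1), corresponding coordinates of $U_1$ and $U_2$ therefore have the same lower endpoint. After a common translation, both $\mu_j$ are supported in $[0,r]^d$ for some $r<1$. Choose $\epsilon$ with $r+2\epsilon<1$.

Let $s$ be regular for both frontiers. Apply Lemma 1 with $\omega$ proportional to $(-s,1)$. We use (A.2) twice, with different normalizations.

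*The corner.* On $O=(-\infty,1)^d$, $f_j$ is $g_j$ times the indicator of the positive orthant. Every coordinate $\xi_k^{(l)}$ of $\xi_k$ diverges. Integrating by parts once in each coordinate and using the Riemann–Lebesgue lemma gives
$$\prod_{l=1}^d(-i\xi_k^{(l)})\ e^{i\xi_k\cdot v}f_j\to g_j(0)\,\delta_0\quad\text{on }O.$$
The set in (A.2) contains $(-\infty,1-\epsilon)^d$, which contains both $S_j$. Hence
$$g_1(0)\,m_1=g_2(0)\,m_2\ne0.\tag{A.6}$$

*The frontier.* Write $f_j$ as the difference of two functions of the form in Lemma 2, with frontiers $\psi_j$ and 0. The slope $s$ is regular for the zero frontier, which contributes nothing in Lemma 2(a). So the limit $\nu_j$ for $f_j$ has nonzero atoms exactly at the points of the graph of $\psi_j$ where the slope is $s$. By (A.2), $\nu_1*m_1=\nu_2*m_2$ on $\mathbb R^d$. Using (A.6) and canceling, we obtain
$$g_2(0)\,\nu_1=g_1(0)\,\nu_2.\tag{A.7}$$
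Therefore $\psi_2(x)=\psi_1(x)$ whenever $\nabla\psi_1(x)=s$.

Near an interior point where $\nabla^2\psi_1$ is nonsingular, $\nabla\psi_1$ is a diffeomorphism. Such a point is thus a limit of points whose slopes are regular for both frontiers. The statement for general $d$ follows by continuity.

Now let $d=2$. We have shown that $\psi_1-\psi_2$ vanishes on the relatively open set where $\psi_1''\ne0$ or $\psi_2''\ne0$. Its second derivative then vanishes both on and off that set, so $\psi_1-\psi_2$ is affine. If the set is nonempty, it follows that $\psi_1=\psi_2$.

If the set is empty, both frontiers are affine. Choose $s$ different from 0 and from their slopes, and use Lemma 2(b) with $\mathcal J=\mathbb R$. We again obtain (A.7). Now $\nu_j$ is carried by the four vertices of the region under $\psi_j$, and has nonzero mass at the upper two. So the upper vertices agree, and $\psi_1=\psi_2$. ∎

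### A.5 Proof of Theorem 3

The first coordinate of each $Y_j$ has endpoints 0 and 1. By (A.1), the first coordinates of $U_1$ and $U_2$ have common endpoints $t$ and $t+r$, where $r<\frac12$. Choose $T$ and $\epsilon$ with $r+2\epsilon<T<\frac12$. Label the models so that $\psi_1'(T)\le\psi_2'(T)$.

Take $x_0\in(T,1)$ such that $s=\psi_1'(x_0)$ is regular for both frontiers. This excludes only finitely many points. By concavity, $\psi_j'>s$ on $[0,T]$ for $j=1,2$.

Apply Lemma 1 in the direction $(-s,1)$, and Lemma 2(b) with $\mathcal J=(-\infty,T)$. With $v_j=(0,\psi_j(0))$, we get
$$a_1\delta_{v_1}*m_1=a_2\delta_{v_2}*m_2,\qquad a_1a_2\ne0,\tag{A.8}$$
on the half-plane $\{x<T+t-\epsilon\}$. Both sides are supported in $\{x\le t+r+\epsilon\}$. So (A.8) holds everywhere, and neither $m_j$ is 0.

Lemma 2(a) gives $\nu_1*m_1=\nu_2*m_2$. Here $\nu_1$ is a nonzero mass at $(x_0,\psi_1(x_0))$, and $\nu_2$ is carried by the graph of $\psi_2$. By (A.8) and cancellation,
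$$a_2\delta_{v_2}*\nu_1=a_1\delta_{v_1}*\nu_2.$$
Hence $\psi_2(x_0)-\psi_1(x_0)=\psi_2(0)-\psi_1(0)$, and $\psi_2-\psi_1$ is constant on $[T,1]$.

Reflecting the first coordinate shows that it is also constant on $[0,1-T]$. These intervals overlap, which proves the first assertion. The second follows from (A.8) and (A.3). ∎

### A.6 Proof of Theorem 4

Let $v_j(\omega)$ be the point of $\partial K_j$ with outer normal $\omega$, and let $\kappa_j(\omega)$ be the Gauss curvature there. Fix $\omega$, and write $w_j=w_j(\omega)$. Apply Lemma 1 with $\epsilon$ so small that $S_j$ has width less than $w_j$ in direction $\omega$.

Repeated use of the divergence theorem reduces the integral of $e^{i\xi_k\cdot v}f_j$ against a test function to integrals over $\partial K_j$, as in (A.4). Stationary phase on $\partial K_j$ (Hörmander 1983, thm. 7.7.14) then gives, along a subsequence,
$$|\xi_k|^{(d+1)/2}e^{i\xi_k\cdot v}f_j\to\nu_j=a_j^+\delta_{v_j(\omega)}+a_j^-\delta_{v_j(-\omega)},$$
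where
$$|a_j^\pm|=(2\pi)^{(d-1)/2}\,g_j\{v_j(\pm\omega)\}\,\kappa_j(\pm\omega)^{-1/2}.$$
So $\nu_1*m_1=\nu_2*m_2$, and neither $m_j$ is 0.

Let $\ell_j<w_j$ be the width of the support of $m_j$ in direction $\omega$. The projection on $\omega$ of the support of $\nu_j*m_j$ lies in
$$[t,\ t+\ell_j]\ \cup\ [t+w_j,\ t+w_j+\ell_j]$$
and contains all four endpoints. The projection does not depend on $j$. Hence neither does $t$, and $w_1+\ell_1=w_2+\ell_2$.

If $w_1<w_2$, then $\ell_2<\ell_1<w_2$. The point $t+\ell_1$ would then belong to the projection for $j=1$ but not for $j=2$. By symmetry, $w_1=w_2$. This proves the first assertion and case (i).

The two blocks can now be equated separately:
$$a_1^\pm\,\delta_{v_1(\pm\omega)}*m_1=a_2^\pm\,\delta_{v_2(\pm\omega)}*m_2.$$
Case (ii) follows from (A.3). Taking moduli of Fourier transforms gives $|a_1^+/a_1^-|=|a_2^+/a_2^-|$. In case (iii) this means that
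$$\kappa_1(\omega)/\kappa_1(-\omega)=\kappa_2(\omega)/\kappa_2(-\omega).\tag{A.9}$$

Let $h_j$ be the support function of $K_j$. Its Hessian at $\pm\omega$, restricted to $\omega^\perp$, is positive definite with determinant $1/\kappa_j(\pm\omega)$. Call these matrices $A^\pm$ when $j=1$.

The widths agree, so $h=h_2-h_1$ is odd. If $H$ is its Hessian at $\omega$, restricted to $\omega^\perp$, then the matrices for $j=2$ are $A^++H$ and $A^--H$. Taking logarithms in (A.9) yields
$$\operatorname{tr}(MH)=0,\qquad M=\int_0^1\{(A^++uH)^{-1}+(A^--uH)^{-1}\}\,du.$$
The matrix $M$ is positive definite on $\omega^\perp$ and continuous in $\omega$. If $d=2$, then $H=0$ for every $\omega$, so $h$ is linear.

If $d=3$, then $h$ solves a uniformly elliptic equation $\sum a_{lm}(v)\,\partial_l\partial_mh=0$, with coefficient matrix $M+\omega\omega^{\rm T}$ at $\omega=v/|v|$. Also $h$ is homogeneous of degree 1, and it belongs to $W^{2,2}_{\rm loc}(\mathbb R^3)$ because $\nabla^2h=O(|v|^{-1})$. Han, Nadirashvili, and Yuan (2003) proved that every such solution is linear. In either case $K_2$ is a translate of $K_1$. ∎

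### A.7 Proof of Theorem 5

Give $\mathcal M$ the topology of locally uniform convergence of all derivatives of $\psi$ and $g$, weak convergence of $\mu$, and convergence of $\Sigma$. Then $\mathcal M$ is compact and metrizable. Both $\psi$, in the supremum norm, and the distribution of $X$, in the metric $D$, depend continuously on the model.

Let $d=2$ and $\delta>0$. The pairs of models with $\sup|\psi_1-\psi_2|\ge\delta$ form a compact set. By Theorem 2, $D$ is positive on this set, and so it is bounded below there.

The fitted distribution is within $2D(P_n,P)+n^{-1}$ of the true distribution $P$, and $E\{D(P_n,P)^2\}\le n^{-1}$. This proves uniform consistency. For $d\ge3$, use the same argument with the first model of the pair held fixed. ∎

### A.8 Proof of Theorem 6

In the upper bound, constants depend only on $\alpha,\beta,r,L$, and $W$. Put $e_n=\Lambda^{1-2\beta}$, and note that $\epsilon_n=\Lambda^{-\alpha-1}$.

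*Mean of the criterion.* Integration by parts gives
$$-i\xi\hat f(\xi)=e^{i\xi\theta_1}P_1(1/\xi)+e^{i\xi\theta_2}P_2(1/\xi)+O(\xi^{-\alpha}).$$
Here the $P_j$ are polynomials of degree less than $\alpha$ with bounded coefficients, and $P_j(0)$ is the jump at $\theta_j$.

Expand $\arg(P_2\bar P_1)$ in powers of $1/\xi$. The constant term is 0 or $\pi$. So for large $n$ there is $c^0\in[-1,4]^\alpha$ such that, with $\Phi_0=\Phi_{\Delta,c^0}$,
$$\xi^2|\hat f(\xi)|^2=B_0+2B_1\cos\Phi_0+R,\qquad |R|\le C\Lambda^{-\alpha},$$
on $[\Lambda/2,3\Lambda]$. The functions $B_0=|P_1|^2+|P_2|^2$ and $B_1=|P_1P_2|$ have bounded derivatives of each order in $\xi/\Lambda$, and $B_1$ is bounded away from 0.

With $\Phi=\Phi_{t,c}$, the mean of $S_n(t,c)$ is
$$S(t,c)=\int W(\xi/\Lambda)\,|\hat\mu|^2\,\{B_0\cos\Phi+B_1\cos(\Phi+\Phi_0)+B_1\cos(\Phi-\Phi_0)+R\cos\Phi\}\,d\xi.$$
Write $|\hat\mu(\xi)|^2=E\,e^{i\xi(U-U')}$, where $U'$ is an independent copy of $U$. We have $|U-U'|\le r<1\le t$. Repeated integration by parts in $\xi$ therefore shows that the first two terms contribute $O(\Lambda^{-N})$ for every $N$.

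Put $\tau=\Lambda(t-\Delta)$, $\vartheta=(\tau,c-c^0)$, and $\rho=\min(1,|\vartheta|)$. For $u\in[1,2]$ let
$$H(u)=(\Phi-\Phi_0)(\Lambda u)=\tau u+\sum_l(c_l-c_l^0)u^{-l}.$$
We claim that the measure of $\{u\in[1,2]:\operatorname{dist}(H(u),2\pi\mathbb Z)\le\delta\rho\}$ tends to 0 as $\delta\to0$, uniformly in $\vartheta\ne0$. It suffices to check three kinds of sequence.

- If $|\tau|\to\infty$, then $H'/\tau\to1$ uniformly, and the measure is $O(\delta)$.
- If $\vartheta$ has a nonzero finite limit, then $H$ converges uniformly to an analytic function. This limit is not a constant in $2\pi\mathbb Z$, because $|c_0-c_0^0|\le5$.
- If $\vartheta\to0$, then along a subsequence $H/\rho$ converges uniformly to a nonzero analytic function.

In each case the measure tends to 0.

By (C$_5$)(d), the function $\Lambda^{2\beta}|\hat\mu(\Lambda u)|^2$ is at most $L^2$ on $[1,2]$ and has integral at least $1/L$ there. It is therefore at least $1/(2L)$ on a set of measure at least $1/(2L^3)$. Together with the claim, this gives
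$$\int W(\xi/\Lambda)\,|\hat\mu|^2B_1\{1-\cos(\Phi-\Phi_0)\}\,d\xi\ge C^{-1}e_n\rho^2.$$
Since $|\cos\Phi-\cos\Phi_0|\le C\rho$ on $[\Lambda/2,3\Lambda]$, we conclude that
$$e_n^{-1}\{S(\Delta,c^0)-S(t,c)\}\ge C^{-1}\rho^2-C\Lambda^{-\alpha}\rho-C\Lambda^{-2\alpha}.\tag{A.10}$$

*Stochastic error.* Regard $G_n=(S_n-S)/e_n$ as a function of $\vartheta$. This function and each of its partial derivatives equals $e_n^{-1}$ times a centered $U$-statistic. The kernel has the form $\int b(\xi)\cos\{\xi(x-x')\}\,d\xi$, where $|b|\le C\Lambda^2$ and $b$ is supported in $[\Lambda/2,3\Lambda]$.

The densities of $X_1$ and $X_1-X_2$ are bounded by $L$. By Hoeffding's variance formula and Plancherel's identity, the variance is at most
$$Ce_n^{-2}\Big(n^{-1}\!\int b^2|\hat f\hat\mu|^2+n^{-2}\!\int b^2\Big)\le C\big(n^{-1}\Lambda^{1+2\beta}+n^{-2}\Lambda^{3+4\beta}\big)\le C\Lambda^{-2\alpha}.$$
Sobolev's inequality then gives $E\sup(|G_n|^2+|\nabla G_n|^2)\le C\Lambda^{-2\alpha}$ on any unit cube. The parameter set is covered by $O(\Lambda)$ such cubes, so $\sup|G_n|=O_p(\Lambda^{1/2-\alpha})=o_p(1)$.

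By (A.10), the maximizer $\hat\vartheta$ tends to 0 in probability. When $|\hat\vartheta|\le1$, the same inequality gives
$$C^{-1}|\hat\vartheta|^2\le|\hat\vartheta|\Big(C\Lambda^{-\alpha}+\sup_{|\vartheta|\le1}|\nabla G_n|\Big)+C\Lambda^{-2\alpha}.$$
Hence $\hat\vartheta=O_p(\Lambda^{-\alpha})$ and $\hat\Delta-\Delta=O_p(\epsilon_n)$, uniformly.

*Lower bound.* Translate $\mu$ so that it is supported in $[0,r]$. Choose a compactly supported density $f_0$ that is smooth apart from jumps at 0 and 1. Let it be bounded away from 0 on $[-1,3]$, and constant on each side of 1 near that point, with a downward jump $b>0$ there. For large $L$, it satisfies the bounds involving $L$ in (a) and (b) with room to spare.

Let $Q$ be smooth and compactly supported, with $\hat Q(\xi)=1+O(|\xi|^N)$ for some $N>\beta$. Put $Q_\Lambda(v)=\Lambda Q(\Lambda v)$ and $\delta=2c\epsilon_n$, and define
$$f_1=f_0+b\,\big(I_{[1,1+\delta]}-I_{[1,1+\delta]}*Q_\Lambda\big).$$
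This moves the second jump to $1+\delta$ and preserves total mass. The smooth term is $O(c\Lambda^{-\alpha})$. Its derivatives up to order $\alpha$, and the total variation of the last of them, are $O(c)$. So $f_1$ is a density satisfying (a) and (b) when $c$ is small and $n$ is large.

The density $f_0*\mu$ is bounded below on the support of $(f_1-f_0)*\mu$. By Plancherel's identity, the chi-squared divergence of $f_1*\mu$ from $f_0*\mu$ is at most
$$C\delta^2\int\min(1,|\xi/\Lambda|^{2N})\,|\xi|^{-2\beta}\,d\xi\le C\delta^2\Lambda^{1-2\beta}\le Cc^2/n,$$
where we used $\beta>\frac12$. Le Cam's two-point bound (Tsybakov 2009, thm. 2.2) completes the proof. ∎
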